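# Exchanging Designs in Smooth Linear Quantile Regression: The Exact Rate and a One-Sample Reduction for Mode Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mode estimators built on linear quantile regression converge at rates that do not depend on the number of covariates. We show that this reflects a property of the data themselves. Let the covariates be bounded, of fixed dimension and of full rank. Let the conditional quantiles be linear over a compact interval of levels, with a positive quantile density and a coefficient curve that is Hölder of order $r>2$. Then $n$ observations from one covariate distribution can be converted into $\lfloor cn\rfloor$ observations from any other given bounded design on which the model holds. The total variation error vanishes once responses are winsorized strictly inside the interval of levels, and the two designs need not overlap. We identify the exact threshold $c^*\in(0,1]$: conversion is possible, locally uniformly, for $c<c^*$ and impossible for $c>c^*$. Taking the second design to be a point mass reduces mode regression, for modes inside the interval, to one-sample mode estimation, simultaneously for all small bandwidths. The exponent 2 is critical. With $1<r<2$, a continuous covariate and a point target, no $c>0$ works uniformly near the Gaussian location model.

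***Keywords:*** *Mode Regression; Conditional Quantile; Convolution-based Smoothing; Comparison of Experiments; Effective Sample Size.*

## 1 Introduction

A great deal is known about the mode of a distribution from which we have an i.i.d. sample. In mode regression there is no such sample, since a given value $x$ of a continuous covariate is almost never observed. Using only nearby observations brings in the curse of dimensionality.

Ota, Kato and Hara (2019), Zhang, Kato and Ruppert (2023) and Finn and Horta (2024) avoid this by assuming that the conditional quantiles are linear, $Q(\tau|x)=x^\top\beta(\tau)$. Each paper proposes an estimator and proves that its rate is dimension-free. Each further property then needs its own analysis. Finn and Horta, for instance, obtain a rate that is uniform in the bandwidth, but no limiting distribution.

This paper asks whether the missing sample can be manufactured. Can $n$ regression observations be turned into a number of i.i.d. draws from the law of $Y$ given $X=x$ that is proportional to $n$, and what is the best proportion? Simulating from a fitted model does not do this, because it adds sampling noise to the estimation error. Even for $N(\theta,1)$ data, the mean of $cn$ draws from $N(\bar Y,1)$ has $1+c$ times the correct variance.

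We answer the question for an arbitrary pair of covariate distributions, a source $\mu$ and a target $\nu$. Both are bounded and of fixed dimension, and $\mu$ has full rank. Linearity and a positive quantile density are assumed on both supports, over a compact interval $T$ of levels. Nothing is assumed outside $T$, so samples are compared after winsorizing strictly inside $T$.

- **The exchange rate (Theorem 1).** If $\beta$ is Hölder of order $r>2$, the threshold proportion is
$$c^*=\inf_\Delta I_\mu(\Delta)/I_\nu(\Delta),$$
where $I_\pi(\Delta)$ is the Fisher information under design $\pi$ for the perturbation $\beta+t\Delta$. An explicit sampler attains every smaller proportion. No sampler attains a larger one locally uniformly.
- **Its value (Theorem 2).** The rate has a closed form in location-scale models. Under homoskedasticity, with $\nu=\delta_x$, it equals $1/(x^\top\mathbb E[XX^\top]^{-1}x)$. At the center of a uniform design on a $p$-dimensional cube it is at least $1/(16+20p)$, whatever the heteroskedasticity.
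- **The smoothness threshold (Theorem 3).** If $1<r<2$, one covariate is continuous and $\nu=\delta_x$, then no positive proportion is attainable uniformly near the Gaussian location model.
- **Mode regression (Theorem 4).** For $r>2$, the kernel mode of the central part of the converted sample can be coupled to equal that of a true i.i.d. sample, at all small bandwidths at once, with probability tending to one.

### 1.1 Literature Review

Four strands of work are relevant.

**(1) One-Sample Mode Estimation:** Parzen (1962) and Chernoff (1964) introduced the basic estimators, and Eddy (1980) and Romano (1988) developed their limit theory. Paul and Kuchibhotla (2025) give finite-sample confidence sets. Our reduction applies to any one-sample procedure that depends only on the central part of the sample.

**(2) Mode Regression:** Lee (1989), Kemp and Santos Silva (2012) and Yao and Li (2014) model the mode as linear, while Chen et al. (2016) estimate it nonparametrically. Under linear quantiles, Ota, Kato and Hara (2019) obtain a Chernoff limit. Zhang, Kato and Ruppert (2023) obtain the rate $n^{-2/7}$, Gaussian approximations and bootstrap validity. Finn and Horta (2024) build on the convolution-smoothed quantile regression of Fernandes, Guerre and Horta (2021), which serves as our pilot. All of these results concern particular estimators.

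**(3) The Quantile Regression Process:** Portnoy (2012) couples the process of Koenker and Bassett (1978) with a Gaussian process. The density weights in Theorem 2 are those of efficient quantile regression (Newey and Powell, 1990). Chen, Lin, Wang and Ying (2017) study efficient scores when linearity holds at all levels. Schmidt-Hieber and Zamolodtchikov (2024) treat nonparametric quantile regression as a generative model and study how well the conditional law is estimated. Our object is the joint law of a whole generated sample.

**(4) Comparison of Experiments:** Our error criterion is a version of the deficiency of Le Cam (1964). Axelrod et al. (2022) use deficiency to study how far an i.i.d. sample can be enlarged. Hansen and Torgersen (1974) compare designs in the Gaussian linear model. With known variance the comparison is by information matrices, and Theorem 1 is an asymptotic counterpart for quantile regression. We borrow pilot localization and Poissonization from Nussbaum (1996), and the passage between Poisson and normal variables from Brown, Carter, Low and Zhang (2004). What is added here is a linearization that holds across all covariate values at once, and a discretization of both designs that loses arbitrarily little information.

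### 1.2 Organization

Section 2 defines the exchange rate and the sampler. Section 3 contains the assumptions and the main theorems. Section 4 treats mode regression, and Section 5 concludes. The Appendix contains the proofs of two lemmas.

## 2 Exchanging Designs

### 2.1 Setup

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$. The covariate has law $\mu$, the **source design**, on a compact convex set $\mathcal Z\subset\{1\}\times\mathbb R^{d-1}$. The response has conditional cdf $F(\cdot|z)$, defined for all $z\in\mathcal Z$. Fix $T=[\tau_-,\tau_+]\subset(0,1)$. The model is
$$F(z^\top\beta(\tau)\,|\,z)=\tau,\qquad \tau\in T,\ z\in\mathcal Z. \tag{1}$$

Let $\nu$ be another law on $\mathcal Z$, the **target design**. A **sampler of rate $c$** is a randomized map from the data to $N=\lfloor cn\rfloor$ pairs $(X_i^*,Y_i^*)$.

Let $T_0$ be a nondegenerate compact interval in the interior of $T$. To **winsorize** $(z,y)$ is to move $y$ to the nearest point of $\{z^\top\beta(\tau):\tau\in T_0\}$. The **error** $\mathrm{err}_n(F)$ is the total variation distance between the laws of the winsorized output and of $N$ winsorized i.i.d. draws from $\nu(dz)F(dy|z)$. Winsorizing enters only in measuring the error. The sampler does not know $\beta$.

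Put $e(u,z)=z/(z^\top\beta'(u))$. Consider absolutely continuous $\Delta:T\to\mathbb R^d$ with
$$\|\Delta\|_*^2:=\sup_T|\Delta|^2+\int_T|\Delta'|^2<\infty .$$
Let $\psi_\Delta(u,z)=e(u,z)^\top\Delta(u)$ for $u\in T$. Extend it continuously to $[0,1]$, linearly on each side of $T$, so that it vanishes at $0$ and $1$. The **information** at $z$, and under a design $\pi$, is
$$I_z(\Delta)=\int_0^1\{\partial_u\psi_\Delta(u,z)\}^2\,du,\qquad I_\pi(\Delta)=\int I_z(\Delta)\,\pi(dz).$$
The **exchange rate** is
$$c^*(\beta)=\inf\{I_\mu(\Delta)/I_\nu(\Delta):\ I_\nu(\Delta)>0\}. \tag{2}$$

### 2.2 The Sampler

The sampler depends on $c$ and on a small constant $\delta\in(0,1)$. Write $T_\delta=[\tau_-+\delta,\tau_+-\delta]$ and
$$n_0=\lceil n/\log n\rceil,\qquad J=\lceil \sqrt n/\log n\rceil,\qquad b_n=n^{-1/4}\log^2 n .$$
If a step cannot be carried out, the output is arbitrary.

**Step 1: pilot.** Use the first $n_0$ observations to compute the smoothed quantile regression estimator
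$$\widehat\beta(\tau)\in\arg\min_b\sum_{i\le n_0}(k_{h_0}*\rho_\tau)(Y_i-X_i^\top b).$$
Here $\rho_\tau$ is the check function, $k_h=k(\cdot/h)/h$, and $h_0=0$ means no smoothing. For $u\in T_\delta$ let
$$\widetilde\beta(u)=\int\widehat\beta(u-b_nv)L(v)\,dv,$$
where $L$ is smooth and supported in $[-1,1]$, with integral one and vanishing first and second moments. Let $\widetilde\mu$ be the empirical law of the next $n_0$ covariates.

**Step 2: bins and features.** Take equally spaced nodes $u_1<\dots<u_J$ spanning $T_\delta$. Put $u_0=0$, $u_{J+1}=1$ and $\ell_j=u_{j+1}-u_j$. A pair $(z,y)$ is in **bin** $j\in\{0,\dots,J\}$ if
$$z^\top\widetilde\beta(u_j)<y\le z^\top\widetilde\beta(u_{j+1}),$$
with the outermost limits read as $-\infty$ and $+\infty$.

Write $\widetilde e_j(z)=z/(z^\top\widetilde\beta'(u_j))$. For $\theta=(\theta_1,\dots,\theta_J)\in\mathbb R^{dJ}$ and $1\le j<J$, define vectors in $\mathbb R^{2d}$ by
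$$\phi_j=\Big(\widetilde e_{j+1},\ \frac{\widetilde e_{j+1}-\widetilde e_j}{\ell_j}\Big),\qquad \xi_j(\theta)=\Big(\frac{\theta_{j+1}-\theta_j}{\ell_j},\ \theta_j\Big).$$
For the outer bins put $\phi_0=(0,\widetilde e_1/\ell_0)$, $\xi_0=(0,\theta_1)$, $\phi_J=(0,-\widetilde e_J/\ell_J)$ and $\xi_J=(0,\theta_J)$. Then
$$\ell_j\,\phi_j^\top\xi_j(\theta)=\widetilde e_{j+1}^{\,\top}\theta_{j+1}-\widetilde e_j^{\,\top}\theta_j,\qquad 0\le j\le J, \tag{3}$$
where terms on the right with index $0$ or $J+1$ are zero.

**Step 3: source counts.** Cut $\mathcal Z$ into cells $K$ by a cubic grid of side $\delta$, and keep those with $\widetilde\mu(K)>0$. Let $a_K=(1-\delta)\widetilde\mu(K)$, and let $\phi_{jK}$ be the $\widetilde\mu$-average of $\phi_j$ over $K$. For each $K$, draw an independent Poisson number with mean $na_K$ and take that many of the unused observations with $X_i\in K$, in their original order. Let $S_{jK}$ be the number of these that fall in bin $j$.

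**Step 4: target weights.** Let $V$ be the set of points of $\delta\mathbb Z^{2d}$ with norm at most $\sup_{j,z}|\phi_j(z)|+\sqrt{2d}$. The interpolation weights
$$w_{jv}(z)=\prod_{i=1}^{2d}\big(1-|\phi_{j,i}(z)-v_i|/\delta\big)_+$$
vanish unless $|v-\phi_j(z)|\le\delta\sqrt{2d}$. They satisfy
$$\sum_{v\in V} w_{jv}(z)=1,\qquad \sum_{v\in V} w_{jv}(z)\,v=\phi_j(z). \tag{4}$$
Put $\pi_{jv}=\int w_{jv}\,d\nu$ and $a^*_{jv}=(1+\delta)c\,(\pi_{jv}+\delta/|V|)$.

**Step 5: conversion.** Define matrices $\mathbf A$ and $\mathbf B$ by
$$(\mathbf A\theta)_{jK}=\sqrt{n\ell_ja_K}\;\phi_{jK}^\top\xi_j(\theta),\qquad (\mathbf B\theta)_{jv}=\sqrt{n\ell_ja^*_{jv}}\;v^\top\xi_j(\theta).$$
Let $\mathbf C=\mathbf B\mathbf A^+$, where $\mathbf A^+$ is the Moore–Penrose inverse. With $\mathrm{rt}(t)=2\,\mathrm{sgn}(t)\sqrt{|t|}$, set
$$Z_{jK}=\mathrm{rt}(S_{jK}+\upsilon_{jK})-2\sqrt{n\ell_ja_K},\qquad Z^*=\mathbf CZ+(\mathbf I-\mathbf C\mathbf C^\top)^{1/2}\zeta .$$
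The $\upsilon_{jK}$ are uniform on $[-\frac12,\frac12)$ and $\zeta$ is standard normal, all independent. Let $S^*_{jv}$ be the nonnegative integer nearest to $\mathrm{rt}^{-1}\big(Z^*_{jv}+2(n\ell_ja^*_{jv})^{1/2}\big)$.

**Step 6: output.** Create $S^*_{jv}$ points of type $(j,v)$, and retain each with probability $\pi_{jv}/(\pi_{jv}+\delta/|V|)$. For each retained point, independently draw $X^*$ from $w_{jv}\,d\nu/\pi_{jv}$ and $U^*$ uniformly on $(u_j,u_{j+1})$. Set $Y^*=X^{*\top}\widetilde\beta(\bar U^*)$, where $\bar U^*$ is the point of $T_\delta$ nearest to $U^*$. Order the points at random and return the first $N$.

The construction uses the fact that the unknown pilot error $\theta^\circ_j=\widetilde\beta(u_j)-\beta(u_j)$ enters the counts almost linearly under either design. Step 5 carries its effect from one design to the other while keeping the noise at the correct level.

## 3 Main Results

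### 3.1 Assumptions

- **A1:** The dimension $d$, the set $\mathcal Z$ and the designs $\mu,\nu$ are fixed, and $\int zz^\top d\mu$ is nonsingular. The sampler knows $\mathcal Z$ and $\nu$. It need not know $\mu$.
- **A2:** Equation (1) holds.
- **A3:** For given $M,\kappa>0$ and $r\in(1,2)\cup(2,3)$, the curve $\beta$ belongs to
$$\mathcal B^r=\Big\{\beta:\ \|\beta\|_{C^r(T)}<M,\ \min_{z\in\mathcal Z,\,\tau\in T}z^\top\beta'(\tau)>\kappa\Big\},$$
where $C^r$ is the Hölder space.
- **A4:** The kernel $k$ is an even probability density supported in $[-1,1]$. The pilot bandwidth $h_0\in[0,n^{-1/4}]$ may depend on the first $n_0$ observations.

Finn and Horta assume that $\beta$ has three continuous derivatives, which implies the Hölder condition in A3 for every $r<3$ and a suitable $M$. The covariates may be discrete or continuous, and the tails of $F$ are unrestricted.

Below, $C$ denotes constants that do not depend on $n$, $F$ or $\delta$. The symbols $O(\cdot)$ and $o(\cdot)$, and the phrase "for large $n$", may depend on $\delta$. They are uniform over bins, over $z\in\mathcal Z$ and over all $F$ satisfying A2 and A3. We write
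$$\epsilon_n=n^{-1/2}\log n,\qquad \gamma_n=n^{-1/2}\log^{-2}n .$$

### 3.2 The Exact Exchange Rate

Throughout this subsection A1–A4 hold with $r>2$. The first two lemmas are proved in the Appendix.

**Lemma 1.** There is an event $\Omega_n$, determined by the first $2n_0$ observations and of probability $1-o(1)$, on which the following hold for large $n$. First,
$$\sup_{T_\delta}|\widetilde\beta^{(i)}-\beta^{(i)}|=O(\epsilon_nb_n^{-i}),\qquad i=0,1,2. \tag{5}$$
Second, each $\phi_j$ is bounded by $C$ and is $C$-Lipschitz on $\mathcal Z$. Third, the cells kept in Step 3 are exactly those with $\mu(K)>0$, and
$$|\widetilde\mu(K)-\mu(K)|+\Big|\phi_{jK}-\frac1{\mu(K)}\int_K\phi_j\,d\mu\Big|=O(n^{-1/3}). \tag{6}$$

For $u\in T_\delta$ let $G(u|z)=F(z^\top\widetilde\beta(u)|z)$. Let $p_j(z)$ be the probability of bin $j$ under $F(\cdot|z)$, and write $\xi_j^\circ=\xi_j(\theta^\circ)$.

**Lemma 2.** On $\Omega_n$,
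$$\frac{p_j(z)}{\ell_j}=1+\phi_j(z)^\top\xi_j^\circ+O(\gamma_n),\qquad |\xi_j^\circ|^2=O(\gamma_n),\qquad \sup_{T_\delta}|\partial_u^2G|=O(\log^{-3}n).$$

The next lemma shows that (2) is well behaved.

**Lemma 3.** We have $I_z(\Delta)\le C\|\Delta\|_*^2$ and $\|\Delta\|_*^2\le CI_\mu(\Delta)$, with the same constants when $T$ is replaced by a subinterval. Moreover $C^{-1}\le c^*(\beta)\le1$, and $c^*$ is continuous on $\mathcal B^r$ in the $C^2$ norm.

*Proof.* On $T$,
$$\partial_u\psi_\Delta=e^\top\Delta'+(\partial_ue)^\top\Delta, \tag{7}$$
and $e$ and $\partial_ue$ are bounded. Outside $T$ we have $|\partial_u\psi_\Delta|\le C\sup|\Delta|$. This gives the first bound.

By A1 and A3, $\int ee^\top d\mu\succeq C^{-1}\mathbf I$ at every $u\in T$. Since $\psi_\Delta(0,z)=0$, the Cauchy–Schwarz inequality gives $\psi_\Delta(u,z)^2\le I_z(\Delta)$. Integrating over $\mu$ yields $\sup|\Delta|^2\le CI_\mu(\Delta)$. Then (7) yields
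$$\int_T|\Delta'|^2\le C\{I_\mu(\Delta)+\sup|\Delta|^2\}.$$
This proves the second bound, and hence $c^*\ge C^{-1}$.

For $\Delta=\beta'$ the function $\psi_\Delta$ does not depend on $z$, so $c^*\le1$. Finally, replacing $\beta$ by $\bar\beta\in\mathcal B^r$ changes $I_z(\Delta)$ by at most $C\|\beta-\bar\beta\|_{C^2}\|\Delta\|_*^2$. Therefore $1/c^*=\sup I_\nu/I_\mu$ is continuous. ∎

We now transfer the information inequality to the matrices of Step 5.

**Lemma 4.** Given $c,\eta>0$, the following holds for all sufficiently small $\delta$. If $c^*(\beta)\ge c+\eta$, then on $\Omega_n$ and for large $n$,
$$|\mathbf B\theta|\le|\mathbf A\theta|\quad\text{for every }\theta\in\mathbb R^{dJ}.$$

*Proof.* Let $\Delta$ interpolate the points $(u_j,\theta_j)$ linearly, and extend it by constants to $T$. Write $\xi_j=\xi_j(\theta)$. Then $\sum_j\ell_j|\xi_j|^2\le\|\Delta\|_*^2$.

Compare $\partial_u\psi_\Delta(u,z)$ with the step function equal to $\phi_j(z)^\top\xi_j$ on $(u_j,u_{j+1})$. There are three regions.

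- On an inner bin, (5) and the equicontinuity of $\beta''$ give $\phi_j(z)=(e,\partial_ue)(u,z)+o(1)$. Also $|\xi_j-(\Delta',\Delta)(u)|\le\ell_j|\Delta'(u)|$. By (7), the two functions differ by $o(1)\|\Delta\|_*$ in $L^2(T_\delta)$.
- On $(0,\tau_-)$ they equal $e(\tau_-,z)^\top\theta_1/\tau_-$ and $\widetilde e_1(z)^\top\theta_1/u_1$. These differ by at most $C\delta\|\Delta\|_*$ for large $n$. The interval $(\tau_+,1)$ is treated in the same way.
- On $T\setminus T_\delta$, which has length $2\delta$, both are bounded by $C\|\Delta\|_*$.

Hence, for large $n$,
$$\Big|\sum_j\ell_j(\phi_j(z)^\top\xi_j)^2-I_z(\Delta)\Big|\le C\sqrt\delta\,\|\Delta\|_*^2 . \tag{8}$$

By Lemma 1, $|\phi_{jK}-\phi_j(z)|\le C\delta$ for $z\in K$, and $a_K/\mu(K)\to1-\delta$. Integrating (8) over $\mu$ gives
$$n^{-1}|\mathbf A\theta|^2\ge I_\mu(\Delta)-C\sqrt\delta\,\|\Delta\|_*^2 .$$
Likewise, $|v-\phi_j(z)|\le C\delta$ whenever $w_{jv}(z)>0$, and the extra weights $\delta/|V|$ contribute at most $C\delta\|\Delta\|_*^2$. Integrating (8) over $\nu$ gives
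$$n^{-1}|\mathbf B\theta|^2\le cI_\nu(\Delta)+C\sqrt\delta\,\|\Delta\|_*^2 .$$
By Lemma 3,
$$I_\mu-cI_\nu\ge(1-c/c^*)I_\mu\ge\eta I_\mu\ge C^{-1}\eta\|\Delta\|_*^2.$$
The claim follows once $\sqrt\delta$ is a small enough multiple of $\eta$. ∎

We need one published inequality. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $S$ be Poisson with mean $\lambda>0$, and let $\upsilon$ be independent and uniform on $[-\frac12,\frac12)$. Theorem 4 of Brown, Carter, Low and Zhang (2004) states that, for a universal constant $C$ and all real $t$,
$$H^2\big(\mathcal L(\mathrm{rt}(S+\upsilon)),\,N(t,1)\big)\le C/\lambda+(2\sqrt\lambda-t)^2/2 . \tag{9}$$

**Theorem 1.** Assume A1 and A4, and let $2<r<3$.

(i) Fix $c,\eta>0$ and $T_0$. For all sufficiently small $\delta$, the sampler of Section 2.2 satisfies
$$\sup_F\ \mathrm{err}_n(F)\to0 .$$
The supremum is over all $F$ satisfying A2 and A3 with $c^*(\beta)\ge c+\eta$.

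(ii) Let $\beta\in\mathcal B^r$ and $c>c^*(\beta)$. There are an interval $T_0$, a smooth $\Delta$, and conditional laws $F_t$ satisfying A2 and A3 for small $t$, with coefficient curves $\beta+t\Delta$, such that every sequence of samplers of rate $c$ has
$$\liminf_{n\to\infty}\ \max\{\mathrm{err}_n(F_0),\ \mathrm{err}_n(F_{1/\sqrt n})\}>0 .$$

Since $c^*$ is continuous, part (i) applies to a neighborhood of any $\beta$ with $c<c^*(\beta)$. The two parts therefore match.

*Proof.* **Part 1 (achievability).** Take $\delta$ as in Lemma 4, and small enough that $T_0$ lies in the interior of $T_\delta$. Condition on the first $2n_0$ observations and assume $\Omega_n$.

*From source counts to normals.* The number of unused observations in $K$ is $n\mu(K)(1+o_P(1))$. Step 3 requests $(1-\delta)n\mu(K)(1+o_P(1))$ of them. At a cost of $o(1)$ in total variation, we may therefore assume an unlimited supply. The $S_{jK}$ are then independent Poisson variables. By Lemma 2 and (6), their means are
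$$\lambda_{jK}=n\ell_ja_K\{1+\phi_{jK}^\top\xi_j^\circ+O(\gamma_n)\}.$$
Because $|\xi_j^\circ|^2=O(\gamma_n)$,
$$2\sqrt{\lambda_{jK}}=2\sqrt{n\ell_ja_K}+(\mathbf A\theta^\circ)_{jK}+O\big(\gamma_n\sqrt{n\ell_j}\big).$$
There are $O(J)$ counts, each with mean at least a constant multiple of $n/J$. Since $H^2$ is subadditive over products, (9) gives
$$H^2\big(\mathcal L(Z),N(\mathbf A\theta^\circ,\mathbf I)\big)=O(J^2/n+n\gamma_n^2)=o(1). \tag{10}$$

*Between normals.* By Lemma 4, $|\mathbf Cy|\le|\mathbf A\mathbf A^+y|\le|y|$, so the square root in Step 5 exists. The same lemma gives $\ker\mathbf A\subset\ker\mathbf B$, so $\mathbf C\mathbf A=\mathbf B$. The map from $Z$ to $Z^*$ thus sends $N(\mathbf A\theta^\circ,\mathbf I)$ exactly to $N(\mathbf B\theta^\circ,\mathbf I)$.

*From normals to target counts.* Take independent Poisson variables with means
$$n\ell_ja^*_{jv}(1+v^\top\xi_j^\circ).$$
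The weights $a_{jv}^*$ are bounded away from zero and $|V|$ is bounded. The calculation leading to (10) therefore shows that their jittered and centered root transforms have a law within $o(1)$ of $N(\mathbf B\theta^\circ,\mathbf I)$. Rounding inverts that transformation. Hence the law of $(S^*_{jv})$ is within $o(1)$ in total variation of the law of this Poisson array.

Apply Step 6 to the Poisson array. The retained points $(X^*,U^*)$ form a Poisson process. For $u\in(u_j,u_{j+1})$, its intensity with respect to $(1+\delta)cn\,\nu(dz)\,du$ is, by (4),
$$\sum_vw_{jv}(z)(1+v^\top\xi_j^\circ)=1+\phi_j(z)^\top\xi_j^\circ . \tag{11}$$

*Comparison with real data.* Draw a Poisson number, with mean $(1+\delta)cn$, of pairs $(X,Y)$ from $\nu(dz)F(dy|z)$. For a pair in an inner bin, define $U$ by $Y=X^\top\widetilde\beta(U)$. For a pair in an outer bin $j$, draw $U$ uniformly on $(u_j,u_{j+1})$.

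The points $(X,U)$ form a Poisson process. With respect to the same measure, its intensity is $\partial_uG(u|z)$ on $T_\delta$ and $p_j(z)/\ell_j$ on the outer bins. By Lemma 2, this differs from (11) by
$$O(\gamma_n+J^{-1}\log^{-3}n)=O(\gamma_n).$$
Poisson processes with intensities $\lambda_1,\lambda_2$ satisfy $H^2\le\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2$. Here this bound is $O(n\gamma_n^2)=o(1)$.

For the real data, $X^\top\widetilde\beta(\bar U)$ is $Y$ clipped to $[X^\top\widetilde\beta(u_1),X^\top\widetilde\beta(u_J)]$. By (5), this interval contains the winsorizing interval for large $n$, so clipping does not change the winsorized pair. With probability tending to one there are at least $N$ points. The first $N$ in random order are then i.i.d., and their winsorized law does not involve the pilot. Averaging over the pilot proves (i).

**Part 2 (converse).** Smooth functions are dense for $\|\cdot\|_*$, so some smooth $\Delta$ has $I_\mu(\Delta)<cI_\nu(\Delta)$. Let $I^{T_1}_\nu$ be the information computed with a subinterval $T_1$ in place of $T$. It tends to $I_\nu(\Delta)$ as $T_1$ increases to $T$. We can thus choose $T_0$, and $T_1$ in its interior, with
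$$I_\mu(\Delta)<cI_\nu^{T_1}(\Delta). \tag{12}$$

Fix $z$. Extend $z^\top\beta$ linearly outside $T$ to a $C^1$ function $Q_0$ on $[0,1]$, and put $Q_t=Q_0+tQ_0'\psi_\Delta$. For small $t$, this is the quantile function of a law $F_t(\cdot|z)$ whose support does not depend on $t$. On $T$ it equals $z^\top(\beta+t\Delta)$.

Under $F_t$, the variable $Q_0^{-1}(Y)$ has cdf
$$G_t(u)=Q_t^{-1}(Q_0(u))=u-t\psi_\Delta(u,z)+o(t).$$
For $u\ne\tau_\pm$ its density is
$$\frac{Q_0'(u)}{Q_t'(G_t(u))}=1-t\,\partial_u\psi_\Delta(u,z)+o(t).$$
The density is $1+O(t)$ uniformly in $u$ and $z$, because $Q_0'$ is Lipschitz. By dominated convergence, the Hellinger affinity $\int\sqrt{dP\,dP'}$ between single source observations under $F_0$ and $F_t$ is
$$1-t^2I_\mu(\Delta)/8+o(t^2).$$

Now clip target observations to $z^\top\beta(T_1)$. This merges each tail into an atom, whose probability is read from $G_t$. The affinity between single clipped target observations is therefore
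$$1-t^2I_\nu^{T_1}(\Delta)/8+o(t^2).$$

Take $t=n^{-1/2}$. For large $n$, under either hypothesis, winsorizing before this clipping makes no difference. Suppose both errors vanish along a subsequence. Affinity cannot decrease under a randomized map, and it is uniformly continuous in total variation. Hence
$$e^{-I_\mu(\Delta)/8}\le e^{-cI_\nu^{T_1}(\Delta)/8},$$
which contradicts (12). ∎

**Remark 1.** The user need not know $c^*$. Part 1 uses $c<c^*$ only through the inequality $\mathbf B^\top\mathbf B\preceq\mathbf A^\top\mathbf A$, and both matrices are computed from the pilot. One can take the largest $c\le1$ for which the inequality holds and argue conditionally on the pilot. By Lemma 4, for any small $\eta$ and sufficiently small $\delta$, this value is at least $c^*-\eta$ with probability tending to one.

**Remark 2.** Let $\nu$ be uniform on $d$ linearly independent points of $\mathcal Z$, and let $\mu$ be known. Then Theorem 1 applies in both directions. Up to winsorizing and constant factors in the sample size, a smooth linear quantile regression is thus interchangeable with $d$ univariate samples.

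### 3.3 The Value of the Rate

Let $\Sigma_\pi(\tau)=\int e(\tau,z)e(\tau,z)^\top\pi(dz)$. Define the **local rate**
$$c_{\rm loc}(\tau)=\max\{c:\ c\,\Sigma_\nu(\tau)\preceq\Sigma_\mu(\tau)\}.$$
For $\nu=\delta_x$ this is
$$c_{\rm loc}(\tau)=\frac{(x^\top\beta'(\tau))^2}{x^\top\Sigma_\mu(\tau)^{-1}x}. \tag{13}$$

**Theorem 2.** Assume A1–A3 with $r>2$.

(i) In the location-scale model $\beta(\tau)=b+\sigma Q_0(\tau)$, with $b,\sigma\in\mathbb R^d$ and scalar $Q_0$, the local rate does not depend on $\tau$ and $c^*=c_{\rm loc}$.

(ii) In general, the exchange rate computed on a subinterval $T'\ni\tau$ of $T$ tends to $c_{\rm loc}(\tau)$ as the length $|T'|$ tends to zero.

(iii) Let $\nu=\delta_x$. Suppose that, for some $\varepsilon>0$, we have $x-\varepsilon(z-x)\in\mathcal Z$ for all $z\in\mathcal Z$. Suppose also that $P(x)^2\le\Lambda\int P^2d\mu$ for every quadratic form $P$. Then
$$c^*(\beta)\ge(1+1/\varepsilon)^{-4}\Lambda^{-1}.$$
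This bound does not depend on $\beta$, $M$, $\kappa$ or $T$.

*Proof.* (i) Here $\psi_\Delta(u,z)=e_0(z)^\top\Gamma(u)$, where $e_0(z)=z/(z^\top\sigma)$ and $\Gamma=\Delta/Q_0'$, extended linearly to vanish at $0$ and $1$. Thus
$$I_\pi(\Delta)=\int_0^1\Gamma'(u)^\top\Big(\int e_0e_0^\top d\pi\Big)\Gamma'(u)\,du .$$
This gives $I_\mu\ge c_{\rm loc}I_\nu$. Equality holds when $\Gamma$ is a scalar function times a vector minimizing the ratio of the two quadratic forms.

(ii) By (7), freezing $e(u,z)$ at $e(\tau,z)$ changes $I_z(\Delta)^{1/2}$ by at most $C|T'|^{1/2}\|\Delta\|_*$. By Lemma 3, this is at most $C|T'|^{1/2}I_\mu(\Delta)^{1/2}$. The frozen problem has value $c_{\rm loc}(\tau)$ by the argument in (i).

(iii) Fix $u\in(0,1)\setminus\{\tau_\pm\}$. Let $q_z=z^\top\beta'(\bar u)$, where $\bar u$ is the point of $T$ nearest to $u$. Both inside and outside $T$, we can write $\partial_u\psi_\Delta(u,z)=P_u(z)/q_z^2$ for a quadratic form $P_u$. Positivity of $q$ at $x-\varepsilon(z-x)$ gives $q_z\le(1+1/\varepsilon)q_x$. Hence
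$$\int\frac{P_u(z)^2}{q_z^4}\,\mu(dz)\ge\frac{1}{(1+1/\varepsilon)^{4}\Lambda}\cdot\frac{P_u(x)^2}{q_x^4}.$$
Integrating over $u$ finishes the proof. ∎

**Remark 3.** Under homoskedasticity, (i) gives $c^*=1/(x^\top\mathbb E[XX^\top]^{-1}x)$ for a point target. This equals one at $x=\mathbb EX$. It also shows that two designs with the same second moments exchange at rate one.

For the uniform design on $\{1\}\times[-1,1]^p$ and $x$ at the center, (iii) applies with $\varepsilon=1$. Summing the squares at the origin of the orthonormal Legendre products of degree at most two gives $\Lambda=1+5p/4$. Thus $c^*\ge1/(16+20p)$. The cost of dimension there is at most a linear factor in the sample size.

### 3.4 The Smoothness Threshold

The condition $r>2$ says that the conditional density has slightly more than one derivative. The exponent cannot be lowered.

**Theorem 3.** Assume A1, and let $1<r<2$ and $\nu=\delta_x$. Suppose that some coordinate of $X$ has no atoms, and that $\mathcal B^r$ contains the Gaussian curve $\beta^0=(\Phi^{-1},0,\dots,0)$. Then, for every $c>0$, every $T_0$ and every sequence of samplers of rate $c$,
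$$\liminf_{n\to\infty}\ \sup_F\ \mathrm{err}_n(F)\ge\tfrac12 .$$
The supremum is over all $F$ satisfying A2 and A3. It may be restricted to any $C^r$ neighborhood of $\beta^0$.

*Proof.* We add a fine ripple to the error density. A sample taken at $x$ detects it, while a small unknown slope hides it in the regression sample.

Say the second coordinate $X^{(2)}$ has no atoms, and put $W=X^{(2)}-x^{(2)}$. Fix $A>0$ and set
$$a=A/\sqrt n,\qquad \omega=\sqrt n\log^2n,\qquad s_n=1/(\sqrt n\log n).$$
Under the null hypothesis, $Y$ has the standard normal density $\varphi$ and is independent of $X$. Under the alternative $s\in[-s_n,s_n]$, the variable $Y-sW$ is independent of $X$ and has density
$$f_1(y)=\varphi(y)(1+a\sin\omega y).$$

*The alternatives are admissible.* Take $r<r'<2$. Since $a\omega^{r'-1}\to0$, the density $f_1$ is bounded in $C^{r'-1}$ and tends uniformly to $\varphi$. Its quantile function satisfies $Q_1'=1/f_1(Q_1)$. So $Q_1$ is bounded in $C^{r'}(T)$ and tends to $\Phi^{-1}$ in $C^1(T)$, and hence in $C^r(T)$. The coefficient curves $(Q_1-sx^{(2)},s,0,\dots,0)$ thus tend to $\beta^0$ in $C^r$, uniformly in $s$.

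*The regression sample does not detect the ripple.* Let $L_s$ be the likelihood ratio of one observation. We use the identity
$$\varphi(y-t)\varphi(y-t')/\varphi(y)=e^{tt'}\varphi(y-t-t')$$
and the Gaussian characteristic function. They give
$$\mathbb E_0[L_sL_{s'}\mid W]=e^{ss'W^2}\Big\{1+\frac{a^2}2\cos\big(\omega(s-s')W\big)+O(e^{-\omega^2/2})\Big\}.$$
Let $\chi$ be the characteristic function of $W$, and let $s,s'$ be independent and uniform on $[-s_n,s_n]$. Since $ns_n^2\to0$, the likelihood ratio of the uniform mixture of alternatives, based on $n$ observations, has second moment at most
$$\mathbb E\exp\big\{A^2|\chi(\omega(s-s'))|/2+o(1)\big\}. \tag{14}$$
Let $W'$ be an independent copy of $W$, and write $\mathrm{sinc}\,t=\sin t/t$. Then
$$\mathbb E|\chi(\omega(s-s'))|^2=\mathbb E\,\mathrm{sinc}^2\big(\omega s_n(W-W')\big)\to0,$$
because $\omega s_n\to\infty$ and $W$ has no atoms. So (14) tends to one. The total variation distance between the mixture and the null therefore tends to zero.

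*The target sample detects it.* At $z=x$, every alternative has density $f_1$. Clip observations to a fixed nondegenerate compact interval $\mathcal I$ in the interior of $\Phi^{-1}(T_0)$. For large $n$, it lies inside the winsorizing interval under every hypothesis. With $p_{\mathcal I}=\int_{\mathcal I}\varphi$,
$$\tfrac12\int_{\mathcal I}(\sqrt{f_1}-\sqrt\varphi)^2=\frac{a^2}{16}\{p_{\mathcal I}+o(1)\}.$$
The two clipped target samples are therefore at total variation distance at least $1-e^{-cA^2p_{\mathcal I}/16}-o(1)$. By the triangle inequality and the preceding paragraph, this distance is at most $2\sup_F\mathrm{err}_n(F)+o(1)$. Let $n\to\infty$ and then $A\to\infty$. ∎

## 4 Consequences for Mode Regression

Take $\nu=\delta_x$, and fix an interval $T_1=[t_-,t_+]$ in the interior of $T_0$. Let $k$ be continuous and satisfy A4. Define $\widehat m^*_h(x)$ as the smallest maximizer of
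$$y\mapsto\frac1N\sum_{i=1}^Nk_h(y-Y_i^*)$$
between the sample quantiles of $Y_1^*,\dots,Y_N^*$ at levels $t_-$ and $t_+$. Let $\widehat m^\circ_h(x)$ be the same statistic computed from $N$ true i.i.d. draws $Y_i^\circ$ from $F(\cdot|x)$.

**Theorem 4.** Assume the conditions of Theorem 1(i), and let $\bar h_n\to0$.

(i) The two samples can be coupled so that the following holds with probability tending to one, uniformly in $F$. Their order statistics with ranks in $[t_-N,t_+N]$ coincide, and
$$\widehat m^*_h(x)=\widehat m^\circ_h(x)\quad\text{for all }h\in(0,\bar h_n].$$

(ii) Fix $F$. Suppose $f=f(\cdot|x)$ has a unique maximizer $m=m(x)$, whose quantile level $\tau_x$ is interior to $T_1$. Suppose $f$ is $C^3$ near $m$ with $f''(m)<0$, and $k$ is $C^3$. If $nh^5/\log n\to\infty$ and $nh^7=O(1)$, then
$$\sqrt{nh^3}\Big(\widehat m_h^*(x)-m+\frac{h^2f'''(m)}{2f''(m)}\int v^2k(v)\,dv\Big)\ \xrightarrow{d}\ N\Big(0,\ \frac{f(m)\int(k')^2}{c\,f''(m)^2}\Big).$$

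*Proof.* (i) By Theorem 1, there is a coupling under which the winsorized samples are equal with probability $1-o(1)$. Since $x^\top\beta'>\kappa$, the Dvoretzky–Kiefer–Wolfowitz inequality places the two sample quantiles inside the winsorizing interval, at distance more than $\bar h_n$ from its ends, with probability $1-o(1)$. On this event, winsorizing changes neither the central order statistics nor the kernel sums between the sample quantiles.

(ii) By (i) it suffices to treat $\widehat m_h^\circ$, for which the argument is classical (Parzen, 1962; Romano, 1988). The kernel estimate $\widehat f$ is uniformly consistent on the search interval, so $\widehat m_h^\circ\to m$ in probability. Under $nh^5/\log n\to\infty$, its second derivative is uniformly consistent near $m$. The first-order condition gives
$$\widehat m_h^\circ-m=-\frac{\widehat f'(m)}{f''(m)+o_P(1)}.$$
The i.i.d. average $\widehat f'(m)$ has mean $\frac12h^2f'''(m)\int v^2k+o(h^2)$ and variance $\{f(m)\int(k')^2+o(1)\}/(Nh^3)$. Lyapunov's theorem applies because $Nh\to\infty$. ∎

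**Remark 4.** Part (i) needs no lower bound on $h$, and no uniqueness or curvature of the mode. It covers every bandwidth rule with values in $(0,\bar h_n]$ that is computed from the central order statistics. More generally, every test, confidence set or bootstrap based on those order statistics has, up to $o(1)$, the rejection or coverage probability it would have on a true sample of size $\lfloor cn\rfloor$.

**Remark 5.** Put $q=x^\top\beta'(\tau_x)$ and $D=\mathbb E[XX^\top/X^\top\beta'(\tau_x)]$. Use the bandwidth $h/q$ on the quantile scale in Corollary 1 of Zhang, Kato and Ruppert (2023). Their estimator then has the limit in (ii), with $1/c$ replaced by
$$x^\top D^{-1}\mathbb E[XX^\top]D^{-1}x/q^2 .$$
By the matrix Cauchy–Schwarz inequality and (13), this factor is at least $1/c_{\rm loc}(\tau_x)$. By Theorem 2(ii), our factor $1/c$ can be brought arbitrarily close to $1/c_{\rm loc}(\tau_x)$ if $T$ is a short interval around $\tau_x$. With such an interval, the reduction loses arbitrarily little against their estimator, and it gains when the inequality is strict.

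**Remark 6.** The Monte Carlo design of Finn and Horta is a location-scale model. Its scale is proportional to a variable $S$ that is uniform on $(2,6)$, and the target point has $S=4$. Theorem 2(i) gives
$$\frac1{c^*}=1+\frac{(1/4-\mathbb E[1/S])^2}{\operatorname{Var}(1/S)},\qquad \mathbb E[1/S]=\frac{\log3}4,\qquad \mathbb E[1/S^2]=\frac1{12}.$$
Thus $c^*\approx0.93$. Asymptotically, each regression observation in that design is worth about $0.93$ observations taken exactly at the target point.

## 5 Concluding Remarks

Under linear conditional quantiles with a coefficient curve of smoothness $r>2$, data collected under one bounded full-rank design can stand in for data collected under another, within the range of levels that the model describes. The exact price is the information ratio (2). This explains the dimension-free behavior of quantile-based mode regression, and extends it to every procedure based on the central part of a conditional distribution.

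The results are asymptotic with $d$ fixed, and the tuning sequences were chosen to keep the proofs short. We make no claim about finite-sample performance. Theorem 4 concerns the kernel mode of the converted sample, so it does not give the limiting distribution of Finn and Horta's own estimator. The boundary cases $c=c^*$ and $r=2$ remain open, as does the largest sublinear sample that can be generated when $r<2$.

## A Appendix

### A.1 Proof of Lemma 1

Let
$$\Psi_n(b)=n_0^{-1}\sum_{i\le n_0}X_i\mathbb I(Y_i\le X_i^\top b),$$
let $\Psi(b)$ be its mean, and let $\bar X$ be the mean of the first $n_0$ covariates. With $\iota$ the first unit vector, a subgradient of the averaged pilot objective is
$$\int\Psi_n(b+h_0v\iota)\,k(v)\,dv-\tau\bar X . \tag{15}$$
Half-spaces form a VC class and $X$ is bounded. Hence, uniformly in $F$,
$$\sup_b|\Psi_n(b)-\Psi(b)|+|\bar X-\mathbb EX|=O_P(n_0^{-1/2})=o_P(\epsilon_n).$$

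For $\tau\in T_{\delta/2}$ and $b$ in a small fixed neighborhood of $\beta(\tau)$, the value $z^\top b$ lies in $z^\top\beta(T)$. There $F(\cdot|z)$ is the inverse of $z^\top\beta$ and has a bounded second derivative. So
$$\Psi(b)=\tau\,\mathbb EX+D(\tau)(b-\beta(\tau))+O(|b-\beta(\tau)|^2),$$
where $D(\tau)=\mathbb E[XX^\top/X^\top\beta'(\tau)]\succeq C^{-1}\mathbf I$.

The kernel is even and $h_0^2=o(\epsilon_n)$. On the sphere $|b-\beta(\tau)|=\epsilon_n$, expression (15) therefore equals $D(\tau)(b-\beta(\tau))+o_P(\epsilon_n)$, uniformly in $\tau$, $b$ and $h_0$. With probability $1-o(1)$ it points strictly outward on all these spheres. By convexity, $\sup_{T_{\delta/2}}|\widehat\beta-\beta|\le\epsilon_n$ on that event.

Differentiating $L$ and using its moment conditions gives
$$\sup_{T_\delta}|\widetilde\beta^{(i)}-\beta^{(i)}|\le C(\epsilon_nb_n^{-i}+b_n^{r-i}),\qquad i=0,1,2.$$
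Since $r>2$, we have $b_n^r=o(\epsilon_n)$, which proves (5).

In particular, for large $n$, $z^\top\widetilde\beta'\ge\kappa/2$ and $|\widetilde\beta'|+|\widetilde\beta''|\le C$. For an inner bin, the second component of $\phi_j$ is an average of $-z\,(z^\top\widetilde\beta'')/(z^\top\widetilde\beta')^2$. So all the $\phi_j$ are uniformly bounded and Lipschitz on the convex set $\mathcal Z$.

Finally, condition on the first block. Hoeffding's inequality for the second block, with a union bound over the $J+1$ bins and the finitely many cells, gives (6). Cells of $\mu$-measure zero are almost surely empty. ∎

### A.2 Proof of Lemma 2

Fix $z$ and write $Q=z^\top\beta$, $\widetilde Q=z^\top\widetilde\beta$ and $\Theta=\widetilde Q-Q$. By (5),
$$\Theta=O(n^{-1/2}\log n),\qquad \Theta'=O(n^{-1/4}/\log n),\qquad \Theta''=O(\log^{-3}n).$$
Thus $\Theta'^2$, $\Theta\Theta'$, $\Theta\Theta''$ and $|\Theta|^{r-1}$ are all $O(\gamma_n)$. The bound on $|\xi_j^\circ|^2$ follows from (5) in the same way.

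Let $s=G(u|z)-u$, so that $Q(u+s)=\widetilde Q(u)$. Then $|s|\le|\Theta|/\kappa$, and Taylor's formula gives
$$s=\Theta/\widetilde Q'+O(\gamma_n). \tag{16}$$
Next,
$$
\begin{aligned}
Q'(u+s)&=Q'(u)+Q''(u)s+O(|s|^{r-1})\\
&=\widetilde Q'-\Theta'+\widetilde Q''\Theta/\widetilde Q'+O(\gamma_n)\\
&=\widetilde Q'\{1-(\Theta/\widetilde Q')'\}+O(\gamma_n).
\end{aligned}
$$
Since $\partial_uG=\widetilde Q'(u)/Q'(u+s)$, it follows that
$$\partial_uG=1+(\Theta/\widetilde Q')'+O(\gamma_n). \tag{17}$$

At a node, $(\Theta/\widetilde Q')(u_j)=\widetilde e_j(z)^\top\theta_j^\circ$. Integrating (17) over an inner bin and using (3) gives the expansion of $p_j/\ell_j$. For the outer bins, whose lengths are bounded away from zero, the expansion follows from (16).

Differentiating $Q(G)=\widetilde Q$ twice gives
$$\partial_u^2G=\frac{\widetilde Q''(u)-Q''(G)(\partial_uG)^2}{Q'(G)}=O\big(|\Theta''|+|s|^{r-2}+|\partial_uG-1|\big)=O(\log^{-3}n).\qquad∎$$
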